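# Sublogarithmic convergence bounds for Kaczmarz-type methods with a fixed periodic ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stable splitting of a Hilbert space into $N$ subspaces, with condition number $\kappa$. With cyclic ordering and suitable constant relaxation, the multiplicative Schwarz method halves the error in $O(\kappa\log N)$ sweeps, and the logarithm is in general necessary. We construct an explicit periodic ordering, depending only on $N$ and visiting each subspace once per sweep, for which $\log N$ is replaced by $O((\log N)^{2/3})$, and by $O_\varepsilon(1)$ if $\kappa\ge N^\varepsilon$. The bounds are deterministic and hold for all starting vectors. For the Kaczmarz method on consistent systems, $N$ can be replaced by the rank, or the stable rank, after grouping the rows according to their norms. For $4\le\kappa\le\sqrt{\log_2N}$ we obtain $O((\kappa\log N)^{2/3})$ sweeps. We prove that this is worst-case optimal among all index sequences fixed in advance, with constant relaxation in the standard range.

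*MSC:* 65F10, 65F08, 15A60

*Keywords:* Subspace correction, Kaczmarz method, triangular truncation, deterministic orderings, lower bounds

## 1. Introduction

This paper continues the work of Oswald and Zhou [1] on condition number bounds for Kaczmarz-type methods. Let $A\in\mathbb C^{m\times n}$ have nonzero rows $\underline a_i$ and rank $r$, and let $D=\operatorname{diag}(d_i)$ be positive definite. The Kaczmarz iteration for a consistent system $Ax=b$ is

$$x^{j+1}=x^j+\omega_j\frac{b_{i_j}-\underline a_{i_j}x^j}{d_{i_j}}\,\underline a_{i_j}^H,\qquad x^0\in\operatorname{Ran}(A^H).\tag{1}$$

Write $x_{LS}=A^\dagger b$, and let $\kappa$ be the ratio of the extreme nonzero eigenvalues of $A^HD^{-1}A$. According to [1, Theorem 4], the cyclic ordering with a suitable constant $\omega_j=\omega$ gives

$$\|x_{LS}-x^{\ell m}\|_2^2\le\Big(1-\frac{C}{(1+\ln r)\kappa}\Big)^\ell\|x_{LS}-x^0\|_2^2 .\tag{2}$$

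The counterpart for multiplicative Schwarz methods with $N$ subspaces, [1, Theorem 1], goes back to Griebel and Oswald [2] and has $\log N$ in place of $\ln r$. Oswald's Toeplitz examples [3] show that the cyclic ordering cannot avoid the logarithm. It is still present in the spectral bounds of Sun and Ye [4] and of Yu and Diakonikolas [5].

Bounds without the logarithm are known for three kinds of orderings.

- *Random* orderings, with replacement [6,7] or reshuffled in every sweep [8,9]. These bounds hold in expectation, for a given starting vector.
- *Greedy* orderings [7], which use the current residuals.
- *Matrix-dependent* orderings of single rows [8], obtained from Kadison–Singer pavings. Such pavings can now be computed in polynomial time [10,11].

We keep what distinguishes (2) from these results: the ordering is prescribed in advance, every sweep uses each subproblem once, the relaxation parameter is constant, and the estimate holds for every starting vector. The only change is that the order within a sweep varies periodically. With $d=\log_2N$, Theorem 1 then replaces the logarithm by

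$$\Gamma(d,\kappa):=\Big(1+\Big(\frac{d^2}{\kappa}\Big)^{2/3}+\frac{d}{\log_2(2+\kappa^2/d)}\Big)^{1/2}\le\sqrt3\,d^{2/3}.\tag{3}$$

The number of sweeps sufficient to halve the error thus drops from $O(\kappa\log N)$ to

$$\begin{cases}O\big((\kappa\log N)^{2/3}\big),&\kappa\le\sqrt{\log_2N},\\ O\big(\kappa\sqrt{\log N}\big),&\kappa\ge\sqrt{\log_2N},\\ O_\varepsilon(\kappa),&\kappa\ge N^\varepsilon.\end{cases}$$

One ordering serves all three cases. To our knowledge, no uniform bound of order $o(\kappa\log N)$ has been published for a deterministic ordering depending on $N$ alone.

Section 2 contains the construction and the proof of Theorem 1. Section 3 gives the corresponding improvement of (2), Theorem 2. In Section 4 we prove a lower bound for arbitrary index sequences, Theorem 3. For $\kappa\ge4$ and constant relaxation in the standard range, the first and third cases above turn out to be optimal. Optimality between these two cases is left open.

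## 2. Convergence of Schwarz iterative methods

### 2.1. Space splittings and sweeps

We use the framework of [1, Section 2]. Let $V,V_1,\dots,V_N$ be Hilbert spaces, $N\ge2$, and let $R_i:V_i\to V$ be bounded, with adjoints $T_i$. All scalar products and norms are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. On $\tilde V=V_1\oplus\dots\oplus V_N$ put $R(v_1,\dots,v_N)=\sum_iR_iv_i$, and set

$$P=RR^*=\sum_iR_iT_i,\qquad B=R^*R=(T_iR_{i'})_{i,i'}.$$

The splitting is *stable* if the spectral bounds $\lambda_{\min}\le\lambda_{\max}$ of $P$ are positive. Its condition number is $\kappa=\lambda_{\max}/\lambda_{\min}$. Put $\gamma=\max_i\|R_i\|^2\le\lambda_{\max}$.

The multiplicative Schwarz iteration for a variational problem with solution $u\in V$ reads

$$u^{j+1}=u^j+\omega R_{i_j}T_{i_j}e^j,\qquad e^j=u-u^j.\tag{4}$$

Suppose that each sweep $\ell=0,1,\dots$ visits every index once. Let $L_\ell$ be the triangular truncation of $B$ for this sweep: its $(i,i')$ block is $B_{ii'}$ if $i'$ is visited before $i$, and zero otherwise.

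Set $v_\ell=e^{\ell N}$ and $E_\ell=\|v_\ell\|^2$. Let $y_\ell\in\tilde V$ collect the vectors $T_{i_j}e^j$ computed in sweep $\ell$. Then (4) gives

$$v_{\ell+1}=v_\ell-\omega Ry_\ell,\qquad R^*v_\ell=(I+\omega L_\ell)y_\ell.\tag{5}$$

Since $\|e^j\|^2-\|e^{j+1}\|^2=2\omega\|T_{i_j}e^j\|^2-\omega^2\|R_{i_j}T_{i_j}e^j\|^2$, we also have

$$E_\ell-E_{\ell+1}\ge\omega(2-\omega\gamma)\|y_\ell\|^2.\tag{6}$$

### 2.2. A periodic ordering

Let $d=\log_2N$, and let $\bar d=2^p$ be the power of two with $d\le\bar d<2d$. Identify the index $i$ with the binary expansion $x=(x_0,\dots,x_{\bar d-1})$ of $i-1$. Binary strings are ordered lexicographically. We combine two standard sources of limited independence.

*Walsh strings.* For $0\le t,s<\bar d$, let $w(t)_s\in\{0,1\}$ be the parity of the number of binary positions in which both $t$ and $s$ have a one.

*Möbius maps.* For $1\le n\le p$, cut each string into $\bar d/2^n$ consecutive pieces of $2^n$ bits, called *$n$-digits*. Identify their values with the elements of the field $\mathbb F_{q_n}$, where $q_n=2^{2^n}$. The group $\mathcal G_n=PGL_2(\mathbb F_{q_n})$ has $q_n^3-q_n$ elements $g_{n,0},g_{n,1},\dots$, and acts sharply 3-transitively on $\mathbb F_{q_n}\cup\{\infty\}$.

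Each $g\in\mathcal G_n$ yields a permutation $\hat g$ of $\mathbb F_{q_n}$: put $\hat g(a)=g(a)$ if $g(a)\ne\infty$, and $\hat g(a)=g(\infty)$ otherwise. We let $\hat g$ act on a string by applying it to every $n$-digit.

Set $k_0=\bar d$ and $k_n=|\mathcal G_n|k_{n-1}$, so that

$$k_n\le\bar d\,(q_1\cdots q_n)^3\le\bar d\,q_n^6\qquad(1\le n\le p).\tag{7}$$

Write $\ell\bmod k_p=\ell_0+\ell_1k_0+\dots+\ell_pk_{p-1}$, with $0\le\ell_0<\bar d$ and $0\le\ell_n<|\mathcal G_n|$.

**Definition.** In the ordering $\mathcal I_N$, sweep $\ell$ visits the indices $x$ in increasing order of their keys

$$w(\ell_0)\oplus(\hat g_{1,\ell_1}\circ\dots\circ\hat g_{p,\ell_p})(x),\tag{8}$$

where $\oplus$ is bitwise addition modulo 2.

The keys are distinct, and $\mathcal I_N$ depends on $N$ only.

### 2.3. The convergence estimate

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Consider a stable splitting into $N\ge2$ subspaces and the iteration (4) with ordering $\mathcal I_N$. Let $\Gamma=\Gamma(\log_2N,\kappa)$. Then, for all $u^0\in V$ and $\ell\ge0$:*

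a) *If $0<\omega<2/\gamma$, then*

$$\|u-u^{\ell N}\|^2\le\exp\Big(1-\frac{2c_0\,\omega\lambda_{\max}(2-\omega\gamma)}{1+(\omega\lambda_{\max}\Gamma)^2}\cdot\frac{\ell}{\kappa}\Big)\|u-u^0\|^2 .\tag{9}$$

b) *If $\omega=1/(\lambda_{\max}\Gamma)$, then*

$$\|u-u^{\ell N}\|^2\le\exp\Big(1-\frac{c_0\,\ell}{\Gamma\kappa}\Big)\|u-u^0\|^2 .\tag{10}$$

Replacing $R_i$ by $\lambda_{\max}^{-1/2}R_i$ and $\omega$ by $\omega\lambda_{\max}$, we may assume $\lambda_{\max}=1$. Thus $0\le B\le I$.

A *window of length $k$* is a set $\mathcal W=\{jk,\dots,(j+1)k-1\}$ of sweep numbers, and $\operatorname{ave}$ denotes an arithmetic mean. Call a pair $(k,G)$ *admissible* if

- (i) $k\in\{1,2,4,\dots,\bar d\}$ and $G=\bar d^{\,2}/k$, or
- (ii) $k=k_n$ and $G=\bar d/2^n$ for some $0\le n\le p$.

In either case $G\ge1$. The case $n=0$ of (ii) is contained in (i).

The first lemma uses the dyadic decomposition of the triangular truncation, as in [2,3]. The idea of averaging $\|L^*f\|^2$ over orderings is from [8], where all $N!$ permutations are used. Here the averages must be taken over short windows.

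**Lemma 1.** *Let $0\le B\le I$ be any operator on an orthogonal sum of $N$ Hilbert spaces, and let $L_\ell$ be its truncations for $\mathcal I_N$. For every admissible $(k,G)$, every window $\mathcal W$ of length $k$, and every $f$,*

$$\operatorname*{ave}_{\ell\in\mathcal W}\|L_\ell^*f\|^2\le5G\|f\|^2 .$$

**Proof.** A *pinching* of $B$ keeps the blocks whose two indices lie in the same class of a given partition, and sets the others to zero. Every pinching lies between $0$ and $I$, so a difference of two pinchings has norm at most one. In particular, $\|L_\ell+L_\ell^*\|\le1$.

With $S_\ell=L_\ell-L_\ell^*$, it follows that $\|L_\ell^*f\|^2\le\frac12(\|f\|^2+\|S_\ell f\|^2)$. It therefore suffices to prove

$$\operatorname*{ave}_{\ell\in\mathcal W}\|S_\ell f\|^2\le9G\|f\|^2.\tag{11}$$

Fix $\ell_1,\dots,\ell_p$, and label each index by its image under the composition in (8). Let $B_s$ be the pinching that keeps pairs of labels agreeing in bits $0,\dots,s-1$. Let $Q_s$ project onto the labels with $x_s=1$. The operator

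$$X_s=(Q_s-\tfrac12I)B_s-B_s(Q_s-\tfrac12I)$$

has norm at most one. Its $(x,x')$ block is $(x_s-x_s')B_{xx'}$ if $x,x'$ first differ in bit $s$, and zero otherwise. Hence

$$S_\ell=\sum_{s=0}^{\bar d-1}\epsilon_sX_s,\qquad\epsilon_s=(-1)^{w(\ell_0)_s}.\tag{12}$$

*Case (i).* Within $\mathcal W$, the lowest $\log_2k$ bits of $\ell_0$ take all values and nothing else varies. The mean of $\epsilon_s\epsilon_{s'}$ therefore vanishes unless $s\equiv s'\pmod k$. There are $\bar d^{\,2}/k=G$ such pairs $(s,s')$, and (11) follows.

*Case (ii), $n\ge1$.* Now $(\ell_0,\dots,\ell_n)$ takes all values, while $\ell_{n+1},\dots,\ell_p$ are fixed. Let $Y_\nu$ be the part of the sum (12) belonging to the bits of the $\nu$-th $n$-digit. Averaging first over $\ell_0$ removes the mixed terms:

$$\operatorname{ave}\|S_\ell f\|^2=\sum_{\nu=1}^{G}\operatorname{ave}\|Y_\nu f\|^2.\tag{13}$$

Fix $\nu$ and $\ell_0,\dots,\ell_{n-1}$. We estimate the mean of $\|Y_\nu f\|^2$ over $g=g_{n,\ell_n}\in\mathcal G_n$.

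For this purpose, label the indices by their images under $\hat g_{n+1,\ell_{n+1}}\circ\dots\circ\hat g_{p,\ell_p}$. The remaining maps in (8) act bijectively on each $n$-digit separately. Thus two keys first differ in digit $\nu$ exactly when the two labels do. Let $H$ be the part of $B$ on these pairs. It does not depend on $g$, and $\|H\|\le1$ because $H$ is a difference of two pinchings.

Let $\Pi_a$ project onto the labels whose $\nu$-th digit is $a$. Then $\Pi_aH\Pi_a=0$. The corresponding digit of the key is $\tau(\hat g(a))$, where $\tau$ is a fixed bijection onto $\{0,\dots,q_n-1\}$. Hence

$$Y_\nu=\sum_{a\ne b}\operatorname{sgn}\big(\tau(\hat g(a))-\tau(\hat g(b))\big)\,\Pi_aH\Pi_b .$$

Put $\tau(\infty)=q_n$, and define $Z$ by the same formula with $g$ in place of $\hat g$. Denote the signs in $Z$ by $s_{ab}$. For distinct $a,b,b'$, 3-transitivity makes all six orders of $g(a),g(b),g(b')$ equally frequent. So the mean of $s_{ab}s_{ab'}$ is $1/3$, and

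$$\operatorname*{ave}_g\|Zf\|^2=\frac13\sum_a\|\Pi_aHf\|^2+\frac23\sum_{a,b}\|\Pi_aH\Pi_bf\|^2\le\|f\|^2 .$$

If $g(\infty)=\infty$, then $Y_\nu=Z$. Otherwise their signs differ only on pairs containing $a_0=g^{-1}(\infty)$. In that case

$$Y_\nu-Z=\Pi_{a_0}H\Delta-\Delta H\Pi_{a_0},\qquad\Delta=\sum_{b\ne a_0}t_b\Pi_b,\quad t_b\in\{0,\pm2\}.$$

This operator is off-diagonal with respect to $\Pi_{a_0}$ and $I-\Pi_{a_0}$, so its norm is at most 2. By the triangle inequality, $\operatorname{ave}_g\|Y_\nu f\|^2\le9\|f\|^2$. Now (13) gives (11). $\square$

Lemma 1 concerns one fixed vector, whereas the error changes from sweep to sweep. We therefore apply it to a test vector. This duality argument is in the spirit of the Xu–Zikatanov identity [12], although we do not use that identity. The constant 14 below leaves room for Section 3.

**Lemma 2.** *Let $0<\omega<2/\gamma$. Consider any sequence of sweeps such that*

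$$\operatorname*{ave}_{t\in\mathcal W}\|L_t^*f\|^2\le14G\|f\|^2\tag{14}$$

*for all $f$ and all windows of length $k$. Put $\phi(\lambda)=(1+14\omega^2G)/\lambda+\omega^2k^2\lambda$. Then*

$$\sum_{\ell\ge\ell'}\langle\phi(P)^{-1}v_\ell,v_\ell\rangle\le\frac{8E_{\ell'}}{\omega(2-\omega\gamma)},\qquad\ell'\ge0 .$$

**Proof.** Fix $\ell$, choose a window $\mathcal W\subset\{\ell,\dots,\ell+2k-1\}$ of length $k$, and set $U_\ell^2=\sum_{t=\ell}^{\ell+2k-1}\|y_t\|^2$. Given $z\in V$, let $f=R^*P^{-1}z$. Then $Rf=z$ and $\|f\|^2=\langle P^{-1}z,z\rangle$. For $t\in\mathcal W$, (5) yields

$$\langle v_\ell,z\rangle=\langle y_t,(I+\omega L_t^*)f\rangle+\omega\sum_{t'=\ell}^{t-1}\langle y_{t'},R^*z\rangle .$$

Average over $t$, and use (14) and the Cauchy–Schwarz inequality:

$$|\langle v_\ell,z\rangle|\le\frac{U_\ell}{\sqrt k}\Big(\|f\|+\omega\sqrt{14G}\,\|f\|+\sqrt2\,\omega k\|R^*z\|\Big)\le\frac{2U_\ell}{\sqrt k}\langle\phi(P)z,z\rangle^{1/2}.$$

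The choice $z=\phi(P)^{-1}v_\ell$ gives $\langle\phi(P)^{-1}v_\ell,v_\ell\rangle\le4U_\ell^2/k$. Sum over $\ell\ge\ell'$. Each $\|y_t\|^2$ occurs at most $2k$ times, so (6) completes the proof. $\square$

**Proof of Theorem 1.** We use different window lengths for different parts of the spectrum of $P$. Below, $C\ge1$ denotes absolute constants.

First we show that for every $\alpha\ge1$ there is an admissible pair with

$$G+k^2/\alpha^2\le54\,\Gamma(\bar d,\alpha)^2.\tag{15}$$

Put $\theta=\alpha^2/\bar d$. If $\theta\le1$, then $1\le(\alpha\bar d)^{2/3}\le\bar d$. Use (i) with the largest power of two $k\le(\alpha\bar d)^{2/3}$. The left side of (15) is then at most $3(\bar d^{\,2}/\alpha)^{2/3}$.

If $\theta>1$, use (ii) with the largest $n\in\{1,\dots,p\}$ satisfying $q_n^{13}\le\theta$, or with $n=0$ if there is none. For $n\ge1$, (7) gives $k_n^2/\alpha^2\le\bar d/q_n\le\bar d/2^n$. For $n=0$ we have $k_0^2/\alpha^2\le\bar d$. So the left side of (15) is at most $2\bar d/2^n$, which equals 2 if $n=p$. If $n<p$, then $\theta<q_{n+1}^{13}$, and hence $\log_2(2+\theta)\le27\cdot2^n$. This proves (15).

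Next let $\alpha_\nu=2^{-\nu}\kappa$ for integers $0\le\nu\le\log_2\kappa$. The intervals $[1/\alpha_\nu,2/\alpha_\nu]$ cover the spectrum of $P$. Let $\phi_\nu$ be the function of Lemma 2 for the pair chosen in (15) with $\alpha=\alpha_\nu$. On the $\nu$-th interval,

$$\phi_\nu\le M_\nu:=C\alpha_\nu\big(1+\omega^2\Gamma(\bar d,\alpha_\nu)^2\big).$$

From $\bar d<2d$ we get $\log_2(2+\kappa^2/d)\le(2\nu+2)\log_2(2+\alpha_\nu^2/\bar d)$. By (3), it follows that $\Gamma(\bar d,\alpha_\nu)^2\le C\,2^{2\nu/3}\Gamma^2$. Therefore

$$\sum_\nu M_\nu\le C\kappa(1+\omega^2\Gamma^2).$$

All $\phi_\nu$ are positive, so the spectral theorem gives $I\le\sum_\nu M_\nu\phi_\nu(P)^{-1}$. By Lemmas 1 and 2,

$$\Sigma_\ell:=\sum_{t\ge\ell}E_t\le\Omega E_\ell,\qquad\Omega:=\frac{C\kappa(1+\omega^2\Gamma^2)}{\omega(2-\omega\gamma)}\ge1 .$$

A standard argument turns this into exponential decay. We have $\Sigma_{\ell+1}=\Sigma_\ell-E_\ell\le(1-1/\Omega)\Sigma_\ell$. Since $E_t$ is nonincreasing, for $\ell\ge s:=\lfloor\Omega\rfloor$ we obtain

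$$\Omega E_\ell\le(s+1)E_\ell\le\Sigma_{\ell-s}\le e^{-(\ell-s)/\Omega}\,\Omega E_0 .$$

Thus $E_\ell\le e^{1-\ell/\Omega}E_0$, and this also holds trivially for $\ell<s$. This is (9). Part b) follows because $\omega\gamma\le1$ there. $\square$

**Remarks.** 1) Any upper bound for $\Gamma$ may be used in (9) and (10). With $\sqrt3\,d^{2/3}$, the choice of $\omega$ requires no knowledge of $\kappa$.

2) If the Möbius maps are omitted from (8), the ordering has a period of only $\bar d<2\log_2N$ sweeps. The same proof, always with $n=0$, gives Theorem 1 with $\Gamma^2$ replaced by $(d^2/\kappa)^{2/3}+d$. This simpler ordering already achieves the first two bounds listed in the introduction.

3) The gain comes from several sweeps acting together, which accounts for the prefactor $e$. No improved contraction is claimed for an individual sweep. We have not optimized $c_0$, and the comparison with [1] is asymptotic in $N$.

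## 3. Application to Kaczmarz iterations

Iteration (1) with constant relaxation is the special case of (4) in which

$$V=\operatorname{Ran}(A^H),\qquad V_i=\mathbb C,\qquad R_it=t\,d_i^{-1/2}\underline a_i^H,\qquad u=x_{LS}.$$

Here $B=D^{-1/2}AA^HD^{-1/2}$, and $\lambda_{\min},\lambda_{\max}$ are its extreme nonzero eigenvalues. Theorem 1 applies directly with $N=m$. To replace $m$ by the rank, as in (2), we group the rows.

Put $\gamma_i=\|\underline a_i\|_2^2/d_i$, so that $\operatorname{tr}B=\sum_i\gamma_i$. Let $N\ge2$ be any integer not smaller than the stable rank $\operatorname{tr}B/\lambda_{\max}$ of $D^{-1/2}A$. For instance, $N=\max(r,2)$ is allowed. Define the possibly empty groups

$$J_\nu=\Big\{i:\ \nu-1<\frac{N(\gamma_1+\dots+\gamma_i)}{\operatorname{tr}B}\le\nu\Big\},\qquad\nu=1,\dots,N .$$

A sweep visits the groups as prescribed by $\mathcal I_N$, and the rows within a group in their natural order. Given $N$, this ordering uses only the scaled row norms.

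**Theorem 2.** *Let $Ax=b$ be consistent and without zero rows, let $x^0\in\operatorname{Ran}(A^H)$, and put $\Gamma=\Gamma(\log_2N,\kappa)$. With the ordering just described and $\omega_j=1/(\lambda_{\max}\Gamma)$, iteration (1) satisfies*

$$\|x_{LS}-x^{\ell m}\|_2^2\le\exp\Big(1-\frac{c_0\,\ell}{\Gamma\kappa}\Big)\|x_{LS}-x^0\|_2^2,\qquad\ell\ge0 .$$

*For $N=r\ge2$ we have $\Gamma\le\sqrt3(\log_2r)^{2/3}$, and $\Gamma=O_\varepsilon(1)$ if $\kappa\ge r^\varepsilon$. The analog of (9) holds for every constant $\omega\in(0,2/\max_i\gamma_i)$.*

**Proof.** Normalize $\lambda_{\max}=1$. The first row of a group has $\gamma_i\le1$, and the other rows together have weight at most $\operatorname{tr}B/N\le1$. So the principal submatrix $B_{J_\nu}$ has trace at most 2.

Write the truncation for the row ordering as $L_\ell=L_\ell'+L''$. Here $L_\ell'$ is the block truncation with respect to the groups. The matrix $L''$ is block diagonal and consists of the strictly lower triangular parts of the $B_{J_\nu}$. Since these submatrices are positive semi-definite,

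$$\|L''\|_2^2\le\tfrac12\max_\nu\|B_{J_\nu}\|_F^2\le\tfrac12\max_\nu(\operatorname{tr}B_{J_\nu})^2\le2 .$$

Applying Lemma 1 to $L_\ell'$ gives

$$\operatorname{ave}\|L_\ell^*f\|^2\le(10G+4)\|f\|^2\le14G\|f\|^2$$

for all pairs admissible for $N$. This is (14), the only property of the sweep orders used in the proof of Theorem 1. $\square$

## 4. Lower bounds

We now show that the exponent $2/3$ is optimal. The index sequence below is arbitrary and need not consist of sweeps.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $4\le\kappa\le\sqrt{\log_2N}$ and $T\le c(\kappa\log_2N)^{2/3}N$. Let $i_j\in\{1,\dots,N\}$ and $\omega_j\in(0,2]$ be given for $0\le j<T$. Assume that all $\omega_j$ are equal, or that $\kappa=4$.*

*Then there are a real $N\times N$ matrix $A$, with $A^HA$ having extreme eigenvalues $1/\kappa$ and $1$, and a vector $x^0$, such that (1) with $D=I$ and $b=0$ gives*

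$$\|x^T\|_2>\tfrac12\|x^0\|_2 .$$

As in [3], the example rests on a discrete Hilbert transform. We combine it with classical equilibrium potentials of a Markov chain, so that a small motion in a few coordinates cancels the residuals of the other equations at the times they are visited.

**Proof.** We construct a real positive definite matrix $B$ and take $A=B^{1/2}$. With $x^j=Ay^j$ and coordinate vectors $\delta_i$, the iteration becomes

$$y^{j+1}=y^j-\omega_j(By^j)_{i_j}\delta_{i_j},\qquad\|x^j\|_2^2=\|y^j\|_B^2:=\langle By^j,y^j\rangle .$$

Put $d=\log_2N$, $\mu=1/\kappa$, $k=c(\kappa d)^{2/3}$ and $\omega_*=\kappa(\kappa d)^{-2/3}$, where $c\le1$ will be chosen small. Since $\kappa^2\le d$,

$$k\le cd,\qquad\omega_*\le\mu,\qquad k\mu\omega_*=c,\qquad\mu k^2/d^2=c^2\omega_* .\tag{16}$$

If $k<1$, some index is never visited and a diagonal matrix suffices. So assume $k\ge1$. Then $d\ge1/c$, and choosing $c$ small makes $N$ as large as needed. All $O$-constants below are absolute.

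Let $\eta^2=\min(1,8\mu/\max_j\omega_j)$. Then $4\mu\le\eta^2\le1$ and $\omega_j\eta^2\le8\mu$. Call step $j$ *heavy* if $\omega_j\eta^2\ge\omega_*$. Every other step has $\omega_j<\omega_*$. Indeed, $\eta<1$ is possible only for $\kappa>4$, and then $\omega_j\eta^2=8\mu$ for all $j$, so all steps are heavy.

*Step 1: Selection of indices.* At least $N/2$ indices are *rare*, meaning that they are visited at most $2k$ times. Put $h=\lceil N^{3/4}\rceil$ and $J=\lceil N^{1/4}\rceil$. Cut the list of heavy steps with rare indices into $M$ consecutive slots of $h$ steps and a remainder of fewer than $h$ steps. Then $0\le M\le kN^{1/4}$.

Mark one step in each slot so that the marked steps have distinct indices. This can be done greedily, because $2kM<h$ for large $N$. Let $\sigma(j)\in\{0,\dots,M\}$ be the number of marked steps before step $j$. Each value of $\sigma$ is taken by at most $2h$ heavy steps with rare indices.

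Identify $\mathcal E=\{1-J,\dots,M+J\}$ with a set of rare indices, in such a way that $\tau\in\{1,\dots,M\}$ is the index of the $\tau$-th marked step. We have $|\mathcal E|\le5kN^{1/4}$ and $h|\mathcal E|\le10kN$. For large $N$ we can choose a set $\mathcal C$ of $n=\lceil N/4\rceil$ further rare indices, and some indices remain outside $\mathcal C\cup\mathcal E$.

*Step 2: A logarithmic kernel.* On $\mathcal V=\{1-J,\dots,M+J-1\}$, let $W$ be the matrix with entries $1/2$ next to the diagonal and zeros elsewhere. Define $\nabla:\mathbb R^{\mathcal V}\to\mathbb R^{\mathcal E}$ by $(\nabla\psi)(\tau)=\psi(\tau)-\psi(\tau-1)$, with $\psi$ extended by zero. Let $z_\sigma$ be the indicator vector of $\{\tau\in\mathcal E:\tau\le\sigma\}$. Then

$$\nabla^\top\nabla=2(I-W),\qquad\nabla^\top z_\sigma=\delta_\sigma\quad(\sigma\in\mathcal V).$$

With $\vartheta=1-1/J\ge1/2$, set

$$K=\tfrac12(I-\vartheta W)^{-1/2}=\tfrac12\sum_{t\ge0}a_t\vartheta^tW^t,\qquad a_t=4^{-t}\binom{2t}{t}.$$

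The matrix $K$ is symmetric and entrywise nonnegative, with row sums at most $\sqrt J/2$. Since $\nabla^\top\nabla\le4(I-\vartheta W)$, we have $\|\nabla K\|_2\le1$.

For $0\le\sigma\le M$ and $1\le t<J$, every closed nearest-neighbor walk of length $2t$ from $\sigma$ stays in $\mathcal V$. Hence $(W^{2t})_{\sigma\sigma}=a_t$. Using $a_t\ge1/(2\sqrt t)$ and $\vartheta^{2t}\ge e^{-2}$, we get

$$K_{\sigma\sigma}\ge\frac{1}{2e^2}\sum_{t=1}^{J-1}a_{2t}a_t\ge\frac{\ln J}{8\sqrt2\,e^2}\ge\Lambda:=\frac d{500}.\tag{17}$$

*Step 3: Equilibrium potentials.* Write $K^{-1}=2(I-W')$. The Taylor coefficients of $1-\sqrt{1-t}$ are nonnegative and sum to one, so $W'$ is substochastic. For $i\in\mathcal C$ let

$$\mathcal S_i=\{\sigma(j):\ j\text{ heavy},\ i_j=i\}.$$

Let $\psi_i(\sigma)$ be the probability that the killed Markov chain with transition matrix $W'$, started at $\sigma$, is in $\mathcal S_i$ at some time $t\ge0$. Then $0\le\psi_i\le1$, $\psi_i=1$ on $\mathcal S_i$, and $\psi_i=W'\psi_i$ elsewhere. Consequently $\chi_i=K^{-1}\psi_i$ is nonnegative and supported on $\mathcal S_i$. From $K_{\sigma\sigma}\chi_i(\sigma)\le\psi_i(\sigma)$ and (17) we obtain $\chi_i\le1/\Lambda$.

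Let $X$ be the matrix with rows $\chi_i^\top$, $i\in\mathcal C$. Its row sums are at most $2k/\Lambda$, and its column sums at most $2h/\Lambda$. Thus

$$\|X\|_2\le\beta:=2\sqrt{kh}/\Lambda .$$

For large $N$, the mean potential $\bar\psi=\frac1n\sum_i\psi_i=K\big(\frac1n\sum_i\chi_i\big)$ satisfies

$$0\le\bar\psi\le\frac{\sqrt J\,h}{n\Lambda}\le\frac1d .\tag{18}$$

*Step 4: The matrix.* Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal C}$ onto the complement of the constant vector $\mathbf 1$. Put $\Phi=\beta^{-1}\Pi XK\nabla^\top$. Then

$$\|\Phi\|_2\le1,\qquad\Phi^\top\mathbf 1=0,\qquad(\Phi z_\sigma)_i=\beta^{-1}\big(\psi_i(\sigma)-\bar\psi(\sigma)\big).$$

On $\mathbb R^{\mathcal C}\oplus\mathbb R^{\mathcal E}$ define

$$B=\begin{pmatrix}\mu(I-\Pi)+\frac12\Pi&-\frac\eta4\Phi\\[2pt]-\frac\eta4\Phi^\top&\frac{\eta^2}2I\end{pmatrix},$$

and extend $B$ by the identity on the remaining coordinates.

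The vector $(\mathbf 1,0)$ is an eigenvector with eigenvalue $\mu$. At $(y,z)$ with $y\perp\mathbf 1$, the quadratic form of $B$ lies between $\frac14$ and $\frac34$ times $\|y\|_2^2+\eta^2\|z\|_2^2$. As $4\mu\le\eta^2\le1$, the extreme eigenvalues of the extended matrix are $\mu$ and $1$. Moreover, $B_{ii}\le1/2$ for $i\in\mathcal C\cup\mathcal E$.

Our starting vector will vanish outside $\mathcal C\cup\mathcal E$. Steps with other indices then have no effect, and we disregard them.

*Step 5: A comparison sequence.* Put

$$\tilde y^j=\big((\mu n)^{-1/2}\mathbf 1,\ \xi z_{\sigma(j)}\big),\qquad\xi=\frac{4\beta}{\eta}\sqrt{\frac\mu n},$$

and start the iteration at $y^0=\tilde y^0$. By (16),

$$\Theta:=\eta^2\xi^2|\mathcal E|=\frac{64\mu kh|\mathcal E|}{n\Lambda^2}=O(\mu k^2/d^2)=O(c^2\omega_*).$$

Direct calculation gives $1\le\|\tilde y^j\|_B^2\le1+\Theta/2$. The residuals $\rho_j=(B\tilde y^j)_{i_j}$ satisfy

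$$\begin{aligned}\rho_j&=\sqrt{\mu/n}\,\big(1-\psi_{i_j}(\sigma(j))+\bar\psi(\sigma(j))\big),&&i_j\in\mathcal C,\\ |\rho_j|&\le\eta^2\xi/2,&&i_j\in\mathcal E.\end{aligned}\tag{19}$$

Also, $\tilde y^{j+1}=\tilde y^j+\theta_j\delta_{i_j}$, where $\theta_j=\xi$ for marked steps and $\theta_j=0$ otherwise.

Let $w^j=y^j-\tilde y^j$, $s_j=(Bw^j)_{i_j}$ and $\zeta_j=\rho_j+\theta_j/\omega_j$. Then $w^{j+1}=w^j-\omega_j(s_j+\zeta_j)\delta_{i_j}$. Since $\omega_jB_{i_ji_j}\le1$,

$$\|w^{j+1}\|_B^2-\|w^j\|_B^2\le\omega_j\big(-2s_j(s_j+\zeta_j)+(s_j+\zeta_j)^2\big)\le\omega_j\zeta_j^2 .$$

Therefore

$$\|w^T\|_B^2\le2\sum_j\theta_j^2/\omega_j+2\sum_j\omega_j\rho_j^2 .$$

Marked steps are heavy, so the first sum is at most $\Theta/\omega_*=O(c^2)$. We split the second sum into three parts and use (16), (18) and (19).

- There are at most $2k|\mathcal E|$ steps with $i_j\in\mathcal E$. Since $\omega_j\eta^2\le8\mu$, they contribute at most $4k\mu\Theta=O(c^3)$.
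- For heavy steps with $i_j\in\mathcal C$ we have $\psi_{i_j}(\sigma(j))=1$. They contribute at most $2kN\mu/(nd^2)=O(c)$.
- The other steps with $i_j\in\mathcal C$ have $\omega_j<\omega_*$ and $\rho_j^2\le4\mu/n$. They contribute at most $16k\mu\omega_*=16c$.

Thus $\|y^T\|_B\ge1-O(\sqrt c)$, while $\|y^0\|_B\le1+O(c^2)$. A sufficiently small absolute constant $c$ proves the theorem. $\square$

Let $\ell^*(N,\kappa)$ be the smallest value of $T/N$ for which some index sequence and some constant $\omega\in(0,2]$ guarantee $\|e^T\|\le\frac12\|e^0\|$. The guarantee is required for all starting vectors and all splittings into $N$ subspaces with $\lambda_{\max}=1$ and $\lambda_{\min}=1/\kappa$.

**Corollary.** *We have*

$$\ell^*(N,\kappa)\asymp\begin{cases}(\kappa\log N)^{2/3},&4\le\kappa\le\sqrt{\log_2N},\\ \kappa,&\kappa\ge\max(4,N^\varepsilon),\end{cases}$$

*with absolute constants in the first case, and constants depending on $\varepsilon>0$ in the second. The ordering $\mathcal I_N$ attains both orders.*

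**Proof.** The upper bounds follow from (3) and (10). The first lower bound is Theorem 3. For the second, let $A^HA$ be diagonal, with entry $1/\kappa$ at a least visited index and ones elsewhere. The error component at that index is multiplied by at least $(1-2/\kappa)^{\lfloor T/N\rfloor}\ge1-2T/(N\kappa)$. Hence $\ell^*\ge\kappa/4$. $\square$

**Remarks.** 4) For general splittings, knowing the problem does not help against Theorem 3. Fix $N,\kappa,T$ as there, and take the orthogonal sum of the examples over all index sequences of length $T$ and all rational $\omega\in(0,2]$. This is a single splitting of a separable Hilbert space into $N$ subspaces, with spectral bounds $1/\kappa$ and $1$. By continuity, its error propagation operator after $T$ steps has norm at least $1/2$, for every index sequence and every constant $\omega\in(0,2]$. This includes every realization of a random ordering. There is no conflict with [6–9], where the starting vector is fixed before the ordering is chosen.

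5) The order of $\ell^*(N,\kappa)$ remains open for $\sqrt{\log N}\ll\kappa=N^{o(1)}$. For variable relaxation parameters, Theorem 3 covers only $\kappa=4$.
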